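# Current-state opacity of one-clock timed automata beyond reinitialized observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns partially observed timed automata with one clock, whose guards are closed bounded intervals with integer endpoints. Gao, Lefebvre, Seatzu, Li and Giua estimate the state of such an automaton assuming that every observable transition resets the clock, and propose this as a basis for verifying properties such as opacity. We measure the failure of their assumption by the *defect*, the total length of the guards of the observable transitions that do not reset the clock. Current-state opacity is decidable for defect at most two, although defect one can already force an exact estimator to store unboundedly many time stamps. It is undecidable for defect three, even if there is one observable event and the only transition that does not reset the clock is a self-loop with guard $[0,3]$.

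## 1. Introduction

Many properties of a partially observed *discrete event system* (DES) are properties of its state estimates. For instance, a system is *current-state opaque* if no observation proves that its state is secret. The estimates of a finite logical DES form a finite observer, which can simply be inspected. In a timed DES, they must also account for infinitely many clock values.

Gao et al. [1] study *timed finite automata* (TFA), which have one clock, closed guards and unobservable events. Their estimator relies on *reinitialized observations* (Assumption RO): every observable transition resets the clock. They explain that their construction might otherwise grow without bound, and they name opacity and detectability as reasons to want an offline observer. This leaves open whether RO is needed for verification itself, or only for a finite observer.

Opacity is undecidable for general timed automata [2]. It is decidable for real-time automata, in which every transition resets the clock [3, 4], and under discrete time or integer resets [5, 6, 7]. With one clock, universality is decidable without silent transitions [8] and undecidable with them [9, 10]. Corresponding results for opacity appear in [5, 6]. These one-clock undecidability theorems are the closest to our negative result. They do not restrict the observable transitions that keep the clock running, nor are they stated for closed guards.

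Another line of work restricts the automata but allows several clocks. Undecidability persists without exact timing [11], with closed guards [12], and with one state and one event [13].

Here we determine how far RO can be relaxed, as measured by the defect. Under RO the defect is zero.

- For TFA of defect at most two, current-state opacity is decidable (Theorem 1). No condition is placed on the unobservable transitions.
- For TFA of defect three, it is undecidable (Theorem 2). A single self-loop with guard $[0,3]$ suffices, while every other transition, observable or not, resets the clock.

Thus the negative result is optimal both in the number of transitions that violate RO and in the total length of their guards. To our knowledge neither theorem was known. We use the model of [1], but none of its results.

Sections 2 and 3 fix the model and the problem. Section 4 describes sets of timed states in first-order logic. Sections 5 and 6 prove the two theorems, and Section 7 lists what remains open.

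## 2. Background

Let $\mathbb I_c$ be the set of intervals $[m,n]$ with $m\le n$ in $\mathbb N=\{0,1,\dots\}$.

**Definition 1** ([1]). A *TFA* is a tuple $G=(X,E,\Delta,\Gamma,Reset,X_0)$. It has finite sets of states $X$ and events $E=E_o\,\dot\cup\,E_{uo}$, transitions $\Delta\subseteq X\times E\times X$, guards $\Gamma:\Delta\to\mathbb I_c$, resets $Reset:\Delta\to\mathbb I_c\cup\{id\}$, and initial states $X_0\subseteq X$. The events in $E_o$, and their transitions, are *observable*. □

A *timed state* is a pair $(x,\theta)\in X\times\mathbb R_{\ge0}$. A *run* from $(x_0,\theta_0)$ at time $t_0$ consists of transitions $\delta_i=(x_{i-1},e_i,x_i)$, times $t_0\le t_1\le\dots\le t_k$ and clock values $\theta_i$ such that
$$\theta_{i-1}+t_i-t_{i-1}\in\Gamma(\delta_i).$$
If $Reset(\delta_i)=id$, then $\theta_i$ equals this value. Otherwise $\theta_i$ is any element of $Reset(\delta_i)$. The run *produces* the timed word of those pairs $(e_i,t_i)$ with $e_i\in E_o$. The empty timed word is $\lambda$.

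The *estimate* $\mathcal X(\sigma,t)$ is the set of last states of the runs that start in $X_0\times\{0\}$ at time $0$, produce $\sigma$, and fire no transition after time $t$.

It is convenient to allow parallel transitions with the same event. The positive result covers them, and we remove them from the negative one. Consequently, both results also hold if a reset may choose only the integers in its interval.

## 3. Problem statement

**Definition 2.** A TFA $G$ is *current-state opaque* with respect to $S\subseteq X$ if there is no $(\sigma,t)$ with $\emptyset\ne\mathcal X(\sigma,t)\subseteq S$. □

Let $t_\sigma$ be the last time stamp of $\sigma$, with $t_\lambda=0$. If $\mathcal X(\sigma,t)$ is nonempty, then $\mathcal X(\sigma,t_\sigma)$ is a nonempty subset of it. Hence it suffices to consider $t=t_\sigma$.

**Definition 3.** The *defect* of $G$ is the sum of the lengths of the intervals $\Gamma(\delta)$ over all observable transitions $\delta$ with $Reset(\delta)=id$. □

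Lengths are measured in the time unit of the model, in which all constants are integers. Our problem is to find the defects for which current-state opacity is decidable. A classical example [14] shows that finite observers are lost at once.

**Example 1.** Let $X_0=\{x_0\}$ and let $e$ be observable. The transitions $(x_0,e,x_0)$, $(x_0,e,x_1)$ and $(x_1,e,x_1)$ have guard $[0,1]$, and $(x_1,e,x_2)$ has guard $[1,1]$. The loop at $x_1$ does not reset the clock, and the other transitions reset it to $0$. The defect is one.

Suppose $e$ is observed at times $0<t_1<\dots<t_n<1$ and next at $t\in(1,2)$. Then $x_2$ is in the estimate exactly when $t-1\in\{t_1,\dots,t_n\}$. An exact estimator must therefore retain all $n$ time stamps. □

## 4. Configurations of a TFA

In this section the defect is arbitrary. Fix $G$, $S$, and an integer $M\ge2$ that bounds all constants of $G$.

**Definition 4.** A *configuration* is a finite union of sets $\{x\}\times I$, where $I\subseteq[0,M]$ is a closed real interval, possibly a point.

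For a configuration $C$, an event $e\in E_o$ and $d\ge0$, let $\mathrm{Post}(C,e,d)$ be the set of timed states reached from $C$ at time $0$ by unobservable transitions followed by one $e$-transition at time $d$.

For $Y\subseteq X$, let $\mathrm{Pre}(\sigma,Y)$ be the set of timed states in $X\times[0,M]$ from which some run, starting at time $0$, produces $\sigma$ and ends in $Y$ at time $t_\sigma$. □

**Definition 5.** A timed state $p\in C$ is a *witness* of $C$ if, for some $\sigma$,
$$p\in \mathrm{Pre}(\sigma,X)\qquad\text{and}\qquad C\cap \mathrm{Pre}(\sigma,X\setminus S)=\emptyset .$$
In this case $C$ is *revealing*, and more precisely *revealing in $|\sigma|$ steps*. □

Thus $G$ is opaque if and only if $C_0=X_0\times\{0\}$ is not revealing. Moreover, $C$ is revealing in $n+1$ steps if and only if some $\mathrm{Post}(C,e,d)$ is revealing in $n$ steps.

We describe a run by its times $t_i$ and its *origins* $t_i-\theta_i$. For an increasing homeomorphism $h$ of $[0,1]$, put $\hat h(k+\varphi)=k+h(\varphi)$ for $k\in\mathbb Z$ and $\varphi\in[0,1]$. This map acts on configurations through their clock values. The next lemma is a form of the standard region and digitization arguments [14, 15].

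**Lemma 1.**

(a) Let $H:\mathbb R\to\mathbb R$ be nondecreasing with $H(t+1)=H(t)+1$. Applying $H$ to all times and origins of a run gives a run with the same transitions.

(b) A configuration $C$ is revealing if and only if $\hat h(C)$ is.

(c) The sets $\mathrm{Pre}(\sigma,Y)$ and $\mathrm{Post}(C,e,d)$ are configurations.

*Proof.* For a fixed sequence of transitions, the conditions defining a run are inequalities $\xi-\xi'\le c$, where $\xi,\xi'$ are times or origins and $c\in\mathbb Z$. The map $H$ preserves them, which proves (a).

Take $H(t)=-\hat h(-t)$. Applying (a) to $H$ and its inverse gives $\hat h(\mathrm{Pre}(\sigma,Y))=\mathrm{Pre}(H\sigma,Y)$, where $H$ acts on the time stamps. This proves (b).

For (c), fix the transitions and, in the case of Post, one interval of $C$. Eliminating variables from inequalities of the above form leaves inequalities of the same form. Hence the possible initial, respectively final, clock values form a closed interval in $[0,M]$. Modulo $1$, its endpoints lie in a finite set that depends only on $\sigma$, respectively on $C$ and $d$. So only finitely many intervals occur as the sequence of transitions varies. ∎

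**Definition 6.** A *track* is a pair $(x,k)$ with $x\in X$ and $k\in\{0,\dots,M-1\}$. It is *free* if some observable transition into $x$ does not reset the clock and has a guard containing $[k,k+1]$. A configuration is *admissible* if, for each track $(x,k)$ that is not free, it contains all or none of $\{x\}\times(k,k+1)$. □

The number of free tracks is at most the defect. The configuration $C_0$ is admissible, and so is every $\mathrm{Post}(C,e,d)$. Indeed, an observable transition can enter the interior of a track that is not free only by a reset, and the reset interval then contains the whole track.

We view $C$ as the structure $([0,1),<,(P_{x,k}))$, where $x\in X$, $0\le k\le M$, and $P_{x,k}(\varphi)$ means $(x,k+\varphi)\in C$. A *sentence* is a first-order sentence about this structure.

**Lemma 2.**

(a) It is decidable whether some admissible configuration satisfies a given sentence.

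(b) From a sentence $\Psi$ one can compute a sentence $\Diamond\Psi$ that holds in $C$ exactly when $\Psi$ holds in some $\mathrm{Post}(C,e,d)$.

(c) One can compute a sentence $\Phi_0$ that holds in $C$ exactly when $C$ is revealing in $0$ steps.

*Proof.* (a) A finite union of intervals is coded by three finite sets: its breakpoints, the breakpoints it contains, and the breakpoints whose following open gap it contains. Being an admissible configuration is a first-order property of such unions. So the question belongs to the weak monadic second-order theory of $([0,1),<)$. By a back-and-forth argument this is also the theory of $([0,1)\cap\mathbb Q,<)$, which is decidable [16].

(b) Fix $e$ and $m\in\mathbb N$. Write $d=m-y$ with $y\in[0,1)$, where $y=0$ if $m=0$. Index a fractional part $\varphi'$ in the new configuration by $\psi=(\varphi'+y)\bmod1$. The order of the $\varphi'$ becomes the order that lists $[y,1)$ before $[0,y)$. Consider the statement
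$$(x',k'+\varphi')\in \mathrm{Post}(\{(x,k+\varphi)\},e,d).\tag{1}$$
It prescribes the first time $0$, the first origin $-k-\varphi$, the last time $m-y$, and the last origin. The latter is $m-k'-\psi$ if $\psi\ge y$, and $m-k'-1-\psi$ otherwise.

The map $H(t)=-\hat h(-t)$ replaces $\varphi,\psi,y$ in these expressions by their images under $h$. By Lemma 1(a), for fixed $e,m,x,k,x',k'$, statement (1) therefore depends only on the order type of $(0,\varphi,\psi,y)$. So the structure of $\mathrm{Post}(C,e,d)$ is defined in that of $C$, up to isomorphism, by first-order formulas with parameter $y$.

To compute these formulas, represent each order type by numbers in $\{0,\frac14,\frac12,\frac34\}$. By Lemma 1(a) with $H(t)=\lfloor4t\rfloor/4$, only runs whose times and clock values are multiples of $\frac14$ matter. After merging the clock values above $M$, these are the paths of a finite automaton. Their durations form an effectively ultimately periodic set.

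Hence the formulas depend on $m$ in an effectively ultimately periodic way, and finitely many pairs $(e,m)$ suffice. For each pair, substitute the formulas into $\Psi$ and quantify $y$ existentially. The disjunction of the results is $\Diamond\Psi$.

(c) Each $\mathrm{Pre}(\lambda,Y)$ is invariant under all maps $\hat h$, so it is a union of integer points and whole tracks. The same finite automaton determines which ones. ∎

## 5. Opacity of TFA with defect at most two

In this section there are at most two free tracks. Declaring further tracks free if necessary, we assume that there are exactly two, called $a$ and $b$. We show that a single sentence describes all revealing admissible configurations.

### 5.1. Words of a configuration

Let $C$ be admissible. Its *frame* is what remains after deleting the interiors of the two free tracks. There are finitely many frames, and each is invariant under all maps $\hat h$.

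For $\varphi\in[0,1]$, let $\gamma_C(\varphi)$ be the set of free tracks $(x,k)$ with $(x,k+\varphi)\in C$. We write its four possible values as $\bot=\emptyset$, $a$, $b$ and $\top=\{a,b\}$, and call $\bot$ and $\top$ *extreme*.

A nondegenerate closed interval $J\subseteq[0,1]$ splits into finitely many maximal intervals, possibly points, on which $\gamma_C$ is constant. We call these *blocks*. Their values, from left to right, form a word $W(C,J)$.

Consecutive letters of this word are distinct and comparable under inclusion. Indeed, $C$ is closed, so the value at the boundary of two blocks contains the values on both sides. We call nonempty words with this property *proper*. In a proper word, the neighbours of $a$ and $b$ are extreme.

**Definition 7.** A *stretching* of a word repeats each letter one or more times. We write $u\le v$ if $u$ and $v$ have stretchings $\bar u$ and $\bar v$ of equal length with $\bar u_i\subseteq\bar v_i$ for all $i$. We write $u\equiv v$ if $u\le v\le u$. □

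The relation is compatible with concatenation. It is transitive because two stretchings of one word have a common stretching. It is the analogue, for sets, of the order on integer sequences of Bodlaender and Kloks [17], and the first two rules in (2) below are analogues of their reduction to typical sequences.

A proper word is *low* if it contains $\bot$ but not $\top$, *high* if it contains $\top$ but not $\bot$, and *neutral* otherwise. Its *kind* records its first three letters, its last three letters (all letters, if it is shorter), and which extreme letters occur. Its *alternation number* $\mathrm{alt}(u)$ is the greatest length of an alternating subsequence of $a$'s and $b$'s that uses neither the first nor the last position.

**Lemma 3.** Let $u$ and $v$ be proper words of the same kind.

(a) If they are neutral, then $u\equiv v$.

(b) If they are low and $\mathrm{alt}(u)\le\mathrm{alt}(v)$, then $u\le v$.

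(c) If they are high and $\mathrm{alt}(u)\ge\mathrm{alt}(v)$, then $u\le v$.

*Proof.* Every nonempty word $w$ satisfies $\bot\le w\le\top$. By stretching, for $\epsilon$ extreme and $c\in\{a,b\}$,
$$\bot w\top\equiv\bot\top,\qquad \top w\bot\equiv\top\bot,\qquad \epsilon c\epsilon c\epsilon\equiv\epsilon c\epsilon.\tag{2}$$

A proper word without extreme letters is a single letter, so its kind determines it. Any other proper word consists of a middle part that begins and ends with extreme letters $\epsilon$ and $\epsilon'$, and at most one further letter on each side. The kind determines $\epsilon$, $\epsilon'$ and these outer letters.

Suppose both extreme letters occur. By (2), the middle part is equivalent to $\epsilon\epsilon'$ if $\epsilon\ne\epsilon'$. Otherwise it is equivalent to $\epsilon\bar\epsilon\epsilon$, where $\bar\epsilon$ is the other extreme letter. This proves (a).

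Suppose only $\epsilon$ occurs. By (2), the middle part is equivalent to $\epsilon c_1\epsilon\cdots c_n\epsilon$, where the $c_i$ alternate and $n$ is the alternation number. If $n\ge1$, the kind determines $c_1$. Stretching the last $\epsilon$ in the shorter of two such middle parts gives (b) and (c). ∎

**Example 2.** The words $(\bot a\bot b)^n\bot$ increase with $n$, whereas the words $(\top a\top b)^n\top$ decrease strictly. So $\le$ is not a well-quasi-order, in contrast with the order used in [8, 9]. □

### 5.2. Revealing configurations

Shrinking a configuration helps to exclude the nonsecret states, but it may make a later estimate empty. We therefore compare configurations together with a distinguished point.

**Definition 8.** Let $C$ be admissible and $p\in C$. If $p$ lies in the frame, its *signature* consists of the frame and $W(C,[0,1])$. Otherwise $p=(x,k+\mu)$ for a free track $c=(x,k)$ and $0<\mu<1$. Its signature then consists of the frame, the track $c$, and the words $W(C,[0,\mu])$ and $W(C,[\mu,1])$.

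Signatures of the same form, with the same frame and track, are ordered by comparing their words componentwise. □

**Lemma 4.** Let $C$ and $C'$ be admissible and let $p$ be a witness of $C$. If the signature of some $p'\in C'$ is at most that of $p$, then $C'$ is revealing.

*Proof.* Let $\sigma$ be as in Definition 5. Define $\Omega\subseteq[0,1]^2$ as the set of pairs $(\varphi',\varphi)$ such that
$$(x,k+\varphi)\notin \mathrm{Pre}(\sigma,X\setminus S)\quad\text{for all }(x,k)\in\gamma_{C'}(\varphi').$$
This set is relatively open, because $C'$ and $\mathrm{Pre}(\sigma,X\setminus S)$ are closed. It contains every pair with $\gamma_{C'}(\varphi')\subseteq\gamma_C(\varphi)$.

*Claim.* If $W(C',J')\le W(C,J)$, then some increasing homeomorphism $J'\to J$ has its graph in $\Omega$.

Call the two words $u$ and $v$. Their stretchings give a sequence of index pairs $(i,j)$ from $(1,1)$ to $(|u|,|v|)$, with $u_i\subseteq v_j$, in which each move increases one or both indices by one. A move that increases both can be split. If $u_i\subset u_{i+1}$, go through $(i,j+1)$. If $u_{i+1}\subset u_i$, go through $(i+1,j)$.

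Choose a point in each block, and join the corresponding points of $J'\times J$ by horizontal and vertical segments. Add a segment from the lower left corner and one to the upper right corner. We obtain a path in $\Omega$ with nondecreasing coordinates.

Take the convex combination of this path with the diagonal of $J'\times J$, giving the diagonal a small positive weight. Both coordinates become strictly increasing. By compactness, the path stays in $\Omega$. This proves the claim.

Apply the claim to each word of the signatures, and join the two pieces if there are two. We obtain an increasing homeomorphism $h$ of $[0,1]$ with graph in $\Omega$. Since the frames agree, $\hat h(C')$ is disjoint from $\mathrm{Pre}(\sigma,X\setminus S)$. It also contains $p$, because either $p$ lies in the frame or $p=\hat h(p')$. So $\hat h(C')$ is revealing, and Lemma 1(b) applies. ∎

Low and high words are ordered in opposite directions. A signature containing both might therefore require a comparison of two unbounded numbers. The next lemma avoids this by changing the distinguished point. Call a signature *mixed* if one of its words is high and the other is low with alternation number at least two.

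**Lemma 5.** If $p\in C$ has a mixed signature, then some $p'\in C$ has a signature that is not mixed and is at most that of $p$.

*Proof.* Let $c$ be the track of $p$. By symmetry, suppose that the left word $u$ is low and the right word $v$ is high. The last letter of $u$ is the first letter of $v$. It contains $c$ and is not $\top$, so it equals $c$. Thus $v=c\top v_1$.

Since $\mathrm{alt}(u)\ge2$, the letter $c$ also occurs in the interior of $u$. So $u=u_1\bot c\,u_2$, where $u_2$ begins with $\bot$ and ends with $c$. Choose $p'$ on track $c$ in the block of this interior occurrence.

Its left word is $u_1\bot c$, which is at most $u$ by stretching $\bot$. Its right word is $c\,u_2\top v_1$, which is at most $v$ and is neutral. ∎

**Proposition 1.** There is a sentence $\Phi$ that holds in an admissible configuration exactly when it is revealing.

*Proof.* Let $\mathcal D$ be the set of signatures that are at most the signature of some witness of an admissible configuration. By Lemmas 4 and 5, an admissible $C$ is revealing if and only if some $p\in C$ has an unmixed signature in $\mathcal D$.

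Divide the unmixed signatures into finitely many classes by fixing the form, the frame, the track and the kinds of the words. When one word is low and the other is high, also fix the alternation number of the low word, which is $0$ or $1$.

Within a class, Lemma 3 determines up to $\equiv$ each word that is neutral or has a fixed alternation number. The remaining $r\le2$ words are all low or all high. By Lemma 3 again, membership in $\mathcal D$ is equivalent to membership of their alternation numbers in a certain subset of $\mathbb N^r$. This subset is downward closed in the low case and upward closed in the high case.

By Dickson's lemma, an upward closed subset of $\mathbb N^r$ has finitely many minimal elements. In both cases, the subset is thus a finite Boolean combination of conditions $\mathrm{alt}(u)\ge n$ with $n$ constant.

Each such condition is first-order. It asks for $n$ points whose values alternate between $a$ and $b$, with an extreme value before and after them in the relevant interval. Frames and kinds are first-order too, where $\gamma_C(1)$ is read from the predicates $P_{x,k+1}(0)$. Quantifying over $p$ and taking the disjunction over the classes gives $\Phi$. ∎

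This proof does not compute $\Phi$. Its existence is enough, by the method of searching simultaneously for a counterexample and an invariant [18].

**Theorem 1.** Current-state opacity is decidable for TFA with at most two free tracks. In particular, it is decidable for TFA of defect at most two.

*Proof.* Run two searches in parallel. The first looks for an $n$ such that $C_0$ satisfies $\Diamond^n\Phi_0$. It succeeds exactly when $G$ is not opaque.

The second looks for a sentence $\Psi$ that fails in $C_0$ and such that every admissible configuration satisfies
$$(\Phi_0\vee\Diamond\Psi)\rightarrow\Psi .$$
Given such a $\Psi$, induction on the number of steps shows that every revealing admissible configuration satisfies it. Hence $G$ is opaque. Conversely, if $G$ is opaque, the sentence $\Phi$ of Proposition 1 qualifies.

All tests are effective by Lemma 2, since $C_0$ is itself defined by a sentence. Exactly one search succeeds. ∎

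## 6. Opacity of TFA with defect three

We first construct a TFA whose possible clock values at one state behave like the contents of a delay line of length three. We then program this line to simulate a two-counter machine.

### 6.1. A delay line from one self-loop

A *command* is a pair $(\rho,F)$ with $\rho\in\{0,1,2\}$ and $F\subseteq\{0,1,2\}$. Informally, it advances the line, *fills* the beginning of each track in $F$, and *tests* that nothing crosses the end of track $\rho$.

Assign to the 24 commands and to one further symbol $\mathrm{stop}$ distinct numbers $D_\ell\in\{300,310,\dots,540\}$. Let $L$ be a regular language of commands, accepted by a complete deterministic automaton with states $Q$, initial state $q_0$ and transition function $\eta$.

**Definition 9.** The TFA $G_L$ has states $Q\cup\{s,z,x,p_0,p_1,p_2\}$, initial states $s$ and $q_0$, one observable event $e$ and one unobservable event $u$. The secret is $S=\{s\}$. In the following rules, $q$ ranges over $Q$ and $\ell=(\rho,F)$ over the commands. A reset $j$ stands for $[j,j]$.

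| Rule | Transition | Event | Guard | Reset |
|---|---|---|---|---|
| 1 | $s\to s$ and $z\to z$ | $e$ and $u$ | $[0,1]$ | $0$ |
| 2 | $q\to\eta(q,\ell)$ | $e$ | $[D_\ell,D_\ell+1]$ | $0$ |
| 3 | $q\to z$ | $e$ | each gap (see below) | $0$ |
| 4 | $q\to z$ | $u$ | $[541,541]$ | $0$ |
| 5 | $q\to z$, for $q$ not accepting | $e$ | $[D_{\rm stop},D_{\rm stop}+1]$ | $0$ |
| 6 | $x\to x$ | $e$ | $[0,3]$ | $id$ |
| 7 | $q\to x$, for $j\in F$ | $u$ | $[D_\ell,D_\ell+1]$ | $j$ |
| 8 | $x\to p_j$, for $j=0,1,2$ | $u$ | $[j+1,j+1]$ | $0$ |
| 9 | $p_2\to x$ | $u$ | $[D_\ell-3,D_\ell-3]$ | $0$ |
| 10 | $p_\rho\to z$ | $e$ | $[D_\ell,D_\ell+1]$ | $0$ |
| 11 | $p_2\to z$ | $e$ | $[D_{\rm stop}-3,D_{\rm stop}+1]$ | $0$ |

The *gaps* are the closed intervals that remain after deleting from $[0,541]$ the intervals $(D,D+1)$ for all 25 assigned numbers $D$. □

**Definition 10.** A *schedule* for a command word $(\rho_1,F_1)\cdots(\rho_N,F_N)$ is a sequence $0=\tau_0<\dots<\tau_N$ with increments less than $1$ such that, writing $J_i=[\tau_{i-1},\tau_i]$:

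- (S1) $J_i\cap(J_k+\rho_i+1-j)=\emptyset$ whenever $k<i$ and $j\in F_k$;
- (S2) $\tau_N-\tau_k>3-j$ whenever $j\in F_k$. □

Condition (S1) says that all tests succeed, and (S2) that the line is empty at the end.

**Proposition 2.** The TFA $G_L$ is not opaque if and only if some word of $L$ has a schedule.

*Proof.* A delay between observations *spells* a symbol $\ell$ with *offset* $r$ if it equals $D_\ell+r$ and $0<r<1$. The first delay is counted from time $0$.

By rule 1, $s$ belongs to every estimate, and $z$ never leaves the estimate once it has entered. So opacity fails exactly when some estimate is $\{s\}$.

As long as the delays spell commands, the configuration contains exactly one state of $Q$, the one reached on these commands, with clock value $0$. By rules 3–5, $z$ is reached if the next delay spells nothing, or if it spells stop in a state that is not accepting. Therefore an observation with estimate $\{s\}$ must begin by spelling a word of $L$ and then stop.

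Consider such a beginning. Let $r_1,\dots,r_N$ be the offsets of its commands, and put $\tau_i=r_1+\dots+r_i$. Let $\Theta_i$ be the set of clock values at $x$ in the configuration after the $i$-th command, so $\Theta_0=\emptyset$. No $p_j$ occurs in these configurations, since no observable transition enters it.

Take a delay that spells $\ell$ with offset $r$. It lies between $300$ and $541$, so a run that stays at $x$ throughout cannot produce the next observation. A run that enters $x$ during the delay does so after at least $297$ time units. Leaving any $p_j$ would take at least $297$ more, so such a run must produce the observation by rule 6. The runs involving $x$ are thus of three types.

1. The run enters $x$ by rule 7 for a command $\ell'$, after $D_{\ell'}+r'$ time units, with reset $j$. At the observation its clock is $j+D_\ell-D_{\ell'}+r-r'$, which must lie in $[j,3]$. This forces $\ell'=\ell$ and gives exactly the values in $[j,j+r]$.

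2. The run starts at $(x,\theta)$, visits $p_2$, and returns by rule 9 for a command $\ell'$. At the observation its clock is $\theta+r+D_\ell-D_{\ell'}$. This is possible exactly when $\ell'=\ell$ and $\theta+r\le3$.

3. The run starts at $(x,\theta)$ with $\theta\le j+1$, moves to $p_j$, and enters $z$ at the observation. Just before doing so its clock is $D_\ell+r+\theta-j-1$, which lies in $(D_\ell-3,D_\ell+1)$. For $\ell=(\rho,F)$, this run exists exactly when $j=\rho$ and $\theta+r\ge\rho+1$. For $\ell=\mathrm{stop}$, it exists for every $\theta$, with $j=2$.

The first two types give, by induction,
$$\Theta_i=\{\tau_i-\tau+j:\ k\le i,\ j\in F_k,\ \tau\in J_k\}\cap[0,3].$$
A run of the third type exists at command $i$ exactly when $\theta\le\rho_i+1\le\theta+r_i$ for some $\theta\in\Theta_{i-1}$. Equivalently, $\tau+\rho_i+1-j\in J_i$ for some $k<i$, $j\in F_k$ and $\tau\in J_k$. This is a violation of (S1). At stop, a run of the third type exists exactly when $\Theta_N\ne\emptyset$, which is a violation of (S2).

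After stop, no state other than $s$ and $z$ remains. So the estimate is $\{s\}$ if $(\tau_i)$ is a schedule, and contains $z$ from then on otherwise. ∎

### 6.2. Simulation of a two-counter machine

A two-counter machine is a finite graph whose edges carry one operation for each counter: keep it, increment it, decrement it if it is positive, or test that it is zero. It is undecidable whether the halting vertex can be reached from the initial vertex with both counters initially zero [19].

For a word $w=(\alpha_0,\beta_0)(\alpha_1,\beta_1)\cdots$ over $\{0,1\}^2$, put $A(w)=\{n:\alpha_n=1\}$ and $B(w)=\{n:\beta_n=1\}$.

**Lemma 6.** From a two-counter machine one can compute a regular language $K$ over $\{0,1\}^2$ with the following properties.

(a) Every $w\in K$ satisfies $|A(w)|=|B(w)|$ and $0\in B(w)$.

(b) The machine halts if and only if $A(w)=B(w)+m$ for some $w\in K$ and some integer $m$.

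*Proof.* Write $\mathsf o=(0,0)$, $\mathsf r=(1,0)$, $\mathsf w=(0,1)$ and $\mathsf t=(1,1)$. Associate with the four operations, in the order listed above, the languages
$$\mathsf{t\,o}^*,\qquad \mathsf{w\,r\,o}^*,\qquad \mathsf{r\,w\,o}^*,\qquad \mathsf t .$$
A *round* for an edge consists of a word for its first operation, the letter $\mathsf t$, and the reversal of a word for its second operation.

Three positions encode a pair of counter values, namely the numbers of letters in the two gaps between them. A round contains three positions of $A$ and three of $B$. The former encode values for which the edge is enabled, and the latter encode the values after it is taken. Every such pair of valuations is encoded by a round.

A word of $K$ consists of $\mathsf{www}$, then rounds along a path from the initial to the halting vertex, and then a word of $\mathsf{r\,o^*r\,o^*r}$. Arbitrary words of $\mathsf o^*$ separate these parts. Property (a) is clear, and we prove (b).

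*(if)* Translation preserves gaps, so the $i$-th triple of $A(w)$ encodes the same values as the $i$-th triple of $B(w)$. Hence the first round starts from $(0,0)$, and each later round starts from the result of its predecessor. The rounds form a halting computation.

*(only if)* Write down $\mathsf{www}$, the rounds of a halting computation, and a last part encoding its final values. Choose the separators so that the middle positions of consecutive triples are all at the same large distance $m$. ∎

We now replace each letter $(\alpha,\beta)$ by a *cell* of 24 commands, arranged in three *phases* of eight *steps*.

| Phase | Tracks tested at steps 1–8 | Track filled at every step | Further fills |
|---|---|---|---|
| 0 | 0 1 1 1 0 0 0 1 | 0 | if $\beta=1$: track 1 at step 3, track 2 at step 6 |
| 1, if $\alpha=0$ | 1 2 2 2 2 2 2 2 | 1 | none |
| 1, if $\alpha=1$ | 1 2 2 2 1 1 1 2 | 1 | none |
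| 2 | 2 0 0 0 0 0 0 0 | 2 | none |

An *idle cell* has the tests of a cell with $\alpha=0$ and fills nothing. Let $L$ consist of the words of $K$, translated into cells and followed by any number of idle cells. This language is regular.

The idea is that the filled track rotates through $0,1,2$. One time unit later the tested track has to avoid it, and so must rotate with it at a constant lag. A cell with $\beta=1$ forces this rotation to step backwards once. Unforced backward steps are excluded by counting, a familiar way to remove one-sided errors in unreliable machines [20].

**Proposition 3.** Some word of $L$ has a schedule if and only if $A(w)=B(w)+m$ for some $w\in K$ and some integer $m$.

*Proof.* Number the phases of a word of $L$ consecutively from $0$, so that cell $n$ has phases $3n$, $3n+1$ and $3n+2$. Let $\nu(i)$ be the phase of command $i$. Define its *level* $g(i)\in\{\nu(i),\nu(i)+1\}$ by $g(i)\equiv\rho_i \pmod 3$. The table gives two facts.

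- (L1) In phase $\nu$, the level is $\nu$ at step 1 and $\nu+1$ at steps 2, 3, 4 and 8. In particular, consecutive levels differ by at most one.
- (L2) The level can fall from $3n+2$ to $3n+1$ only in phase $3n+1$, and only if $n\in A(w)$.

*(if)* Let $A(w)=B(w)+m$. Then $m\ge0$, since $0\in B(w)$. Put $P=8(3m+1)$ and $\tau_i=i/P$. Append $3m+2$ idle cells. They last more than three time units, so (S2) holds.

Suppose (S1) fails for $k<i$ and $j\in F_k$, and put $l=\rho_i+1-j$. Then
$$|i-(k+lP)|\le1,\qquad 0\le l\le3-j,\qquad \rho_i=j+l-1.\tag{3}$$
Command $k+lP$ lies in phase $\nu'=\nu(k)+l(3m+1)$, at the same step as command $k$. There are three cases, with congruences taken modulo $3$.

1. Suppose $j\equiv\nu(k)$. By (L1), $g(i)\in\{\nu',\nu'+1\}$, even if $i$ lies immediately before or after phase $\nu'$. So $\rho_i\equiv j+l$ or $\rho_i\equiv j+l+1$, contrary to (3).

2. Suppose $j=1$ and $k$ is step 3 of a phase $3n$. Then $i$ is one of steps 2–4 of phase $\nu'\equiv l$. So $\rho_i\equiv l+1$, whereas (3) gives $\rho_i=l$.

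3. Suppose $j=2$ and $k$ is step 6 of a phase $3n$ with $n\in B(w)$. Then $l\in\{0,1\}$. Command $i$ is one of steps 5–7 of phase $3n$ if $l=0$, and of phase $3(n+m)+1$ if $l=1$. Since $n+m\in A(w)$, the table gives $\rho_i=l$ in both cases, whereas (3) gives $\rho_i=l+1$.

Hence $(\tau_i)$ is a schedule.

*(only if)* Take a schedule for a word of $L$ that arises from $w\in K$. Let $T$ be the index of the last command before the idle cells. Since $2\in F_T$, condition (S2) gives $\tau_T+1<\tau_N$.

Call a pair $(k,i)$ *matched* if $k\le T$ and $J_i$ meets $J_k+1$. Then $k<i$, because the increments are less than $1$. Condition (S1) with $j=\rho_i$ gives
$$\rho_i\notin F_k .\tag{4}$$
In particular, $g(i)-\nu(k)$ is not divisible by $3$.

Let $\tau$ move from $0$ to $\tau_T$, and follow the pairs with $\tau\in J_k$ and $\tau+1\in J_i$. The intervals are closed, so all matched pairs are connected by moves that change one index by one. Such a move changes $g(i)-\nu(k)$ by at most one. Therefore there is a single integer $m$ such that
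$$g(i)-\nu(k)\in\{3m+1,\,3m+2\}\quad\text{for all matched pairs }(k,i).\tag{5}$$

Let $n\in B(w)$. Choose a time in step 3 and a time in step 6 of phase $3n$. Let $i\le i'$ be commands whose intervals contain these times increased by $1$. By (4), $\rho_i\ne1$ and $\rho_{i'}\ne2$. By (5),
$$g(i)=3(n+m)+2,\qquad g(i')=3(n+m)+1 .$$
So $n+m\in A(w)$, by (L1) and (L2).

We have shown that $B(w)+m\subseteq A(w)$. The two sets have the same size, so they are equal. ∎

**Theorem 2.** Current-state opacity is undecidable for TFA of defect three with one observable event, one secret state and all constants at most $541$. This holds under either of the following restrictions.

(i) One observable self-loop with guard $[0,3]$ does not reset the clock. Every other transition resets it to a fixed value in $\{0,1,2\}$.

(ii) Three observable self-loops with guard $[0,1]$ do not reset the clock. Every other transition resets it to $0$.

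*Proof.* By Lemma 6 and Propositions 2 and 3, $G_L$ fails to be opaque exactly when the machine halts. This gives (i).

For (ii), replace $x$ by three states $x_0,x_1,x_2$ and modify the rules as follows.

- Rule 6 gives each $x_j$ a loop with guard $[0,1]$.
- Rule 7 leads to $x_j$ and resets the clock to $0$.
- Rule 8 leads from $x_j$ to $p_j$ with guard $[1,1]$.
- Rules 9 and 11 leave from every $p_j$, with $D-1$ in place of $D-3$. Rule 9 returns to $x_j$.

The proof of Proposition 2 now applies to each track separately. It gives the same statement, except that (S1) is required only for $j=\rho_i$, and (S2) becomes $\tau_N-\tau_k>1$ whenever $F_k\neq\emptyset$. These conditions follow from the original ones, and they are all that the *(only if)* part of Proposition 3 uses. So the reduction remains correct.

It remains to remove parallel transitions. Each of them resets the clock to some $j$ and has a target $y\ne s$. Redirect it to a fresh state, and join that state to $y$ by a $u$-transition with guard and reset $[j,j]$. The old states in each estimate are unchanged, and the fresh state occurs only together with $y$. Hence the same observations have estimate $\{s\}$. ∎

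Since $s$ belongs to every estimate, it is also undecidable for these automata whether some observation determines the current state exactly. The reduction does not rely on exact time stamps either. Conditions (S1) and (S2) are open, so an observation built from a schedule still discloses the secret after any sufficiently small perturbation.

## 7. Conclusions and future work

We have determined how far the assumption of reinitialized observations can be relaxed, in terms of the defect, for one-clock automata with closed bounded integer guards. A finite observer can fail to exist at defect one. Current-state opacity nevertheless remains decidable up to defect two. It becomes undecidable at defect three, where a single self-loop is enough.

The procedure of Theorem 1 comes with no complexity bound, and finding one is the main remaining question. Its proof also uses closed guards and the freedom to change the distinguished point in Lemma 5. The thresholds for strict guards and for initial-state opacity may therefore be different.
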